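\documentclass{article}
\usepackage[margin=.9in]{geometry}
\usepackage[title]{appendix}
\usepackage{natbib}
\setcitestyle{authoryear,open={(},close={)}}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\ol}{\overline}
\newcommand{\Risk}{\mathcal{R}_n}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{The minimax cost of parallel trends for sustained interventions with time-varying strata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The parallel trends g-formula identifies the mean outcome under a sustained intervention while allowing time-varying covariates and some unmeasured confounding. We determine how precisely this mean can be estimated when expected future trends depend on the covariate history through a discrete time-varying stratum, and every stratum that loses units retains at least a fraction $p$ of the population. With $n$ units, $\tau$ visits and a unit-scale moment condition, the minimax mean squared error is asymptotic to $\{1-(1-\tau p)_+^3\}/(3np^2)$, provided that this quantity and $p$ tend to zero and $np/\log n\to\infty$. Over long follow-up the risk therefore stops growing with $\tau$, but it is quadratic in $1/p$. With correctly stratified regressions and bounded second moments, the ordinary g-formula has risk only linear in $1/p$. The lower bound holds even if the treatment mechanism and covariate distribution are known and pre-trends are parallel. It is attained by a new estimator whose weights are running maxima rather than running products. Examples show that the existing inverse probability weighted, outcome regression and targeted maximum likelihood estimators each miss the bound by an unbounded factor, even when their models are correct.
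\end{abstract}

\section{Introduction}

Studies of long-term treatments and policies often ask what the average outcome would have been had every unit stayed on a given plan. Under sequential exchangeability, the answer is the g-formula of \citet{Robins1986}. \citet{Renson2023} showed that a parallel trends assumption also suffices when all units start on the plan, and \citet{Shahn2022} independently obtained related results. The resulting \emph{parallel trends g-formula} is a signed sum of ordinary g-formulas, two for each visit. \citet{Renson2023} estimated each term by inverse probability of treatment weighting (IPTW), iterated conditional expectations (ICE), or targeted maximum likelihood (TMLE). They suggested that the usual advantage of ICE over IPTW might carry over to the sum, and named efficiency as their first open problem.

Part of that problem has since been solved. \citet{Illenberger2024} derived the efficient influence function in the nonparametric model, and \citet{Dukes2026} developed efficiency theory for marginal structural nested models. The nonparametric variance involves inverse products of treatment probabilities, and can be enormous over long follow-up. In practice one usually assumes that trends depend on a short summary of the covariate history, and less is known in that case. \citet{Chen2025} give efficiency bounds with baseline covariates. \citet{Deng2026} allow time-varying covariates that are unaffected by treatment. Their efficiency results need further conditions, and they note that the general case is open.

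A related question is well understood in reinforcement learning. For Markov decision processes, weighting by the current state avoids products of probabilities and attains the Cram\'er--Rao bound \citep{Jiang2016,Kallus2020,Yin2020}. Those results treat rewards as conditionally independent, and the worst-case bound of \citet{Yin2020} grows polynomially with the horizon. Under parallel trends the rewards are successive differences of one outcome process. They can be strongly dependent, and we show that weighting by the current state can then be far from optimal.

This paper finds the minimax risk, including its leading constant, when trends depend on a discrete time-varying summary of the history. We assume no model for the treatment mechanism, the covariate process, or the serial correlation of outcomes. Section \ref{sec:prelim} gives notation and an example, and Section \ref{sec:risk} states the main result. Section \ref{sec:est} constructs an optimal estimator and compares it with IPTW, ICE and TMLE. Section \ref{sec:ext} treats binary outcomes and continuous covariates, and Section \ref{sec:disc} discusses limitations. Proofs are in the appendices.

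\section{Preliminaries}\label{sec:prelim}

\subsection{Data}

We observe $n$ independent and identically distributed units. At visits $k=0,\dots,\tau$, where $\tau\ge1$, each unit has covariates $W_k$, a treatment $A_k$ and an outcome $Y_k$, in that order. Overbars denote histories, and the unit index $i$ is shown only when needed. Fix a plan $\ol a^*$, and let $R_k=I(\ol A_k=\ol a_k^*)$. The design is one of staggered discontinuation, meaning that $R_0=1$. A unit \emph{discontinues} at visit $k$ if $R_{k-1}=1$ and $R_k=0$. Write $T=\max\{k:R_k=1\}$ for its last visit on the plan, and $D=(\ol W_\tau,\ol R_\tau)$ for its covariate and adherence data.

Let $Y_k^*$ be the potential outcome under the plan, assumed integrable. The target is $\mu=\E(Y_\tau^*)$. We keep the identifying conditions of \citet{Renson2023}.

\begin{assumption}[Identification]\label{a:id}
(a) $Y_k=Y_k^*$ whenever $R_k=1$. (b) $\Pr(R_k=1\mid\ol W_k,R_{k-1}=1)>0$ almost surely. (c) For $1\le k\le t\le\tau$,
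\[
\E(Y_t^*-Y_{t-1}^*\mid \ol W_k,R_{k-1}=1)=\E(Y_t^*-Y_{t-1}^*\mid \ol W_k,R_k=1).
\]
\end{assumption}

For $k\ge1$ and $j\in\{k-1,k\}$, put $Q^{j,k,k+1}=Y_j$ and $Q^{j,k,m}=\E(Q^{j,k,m+1}\mid\ol W_m,R_m=1)$ for $m=k,\dots,1$. Then $\phi_{j,k}=\E(Q^{j,k,1})$ is an ordinary g-formula. Lemma 1 of \citet{Renson2023} states that Assumption \ref{a:id} implies
\[
\mu=\E(Y_0)+\sum_{k=1}^\tau(\phi_{k,k}-\phi_{k-1,k}).
\]
Under sequential exchangeability one would instead have $\mu=\phi_{\tau,\tau}$.

\subsection{Motivating example}\label{sec:example}

Consider the per-protocol mean in one arm of a trial for a progressive disease. Patients take the drug until their disease progresses, and tend to stop soon afterwards. Most have progressed by the end of the trial. At any one visit, however, only a small fraction $p$ have progressed and are still taking the drug. These patients supply all the information about outcomes on the drug after progression, and the membership of this group keeps changing. A version of this design turns out to be the hardest one possible.

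\section{Minimax risk}\label{sec:risk}

Let the \emph{stratum} $S_k$ be a designated discrete component of $W_k$. Any function of $\ol W_k$ can serve, since appending it to $W_k$ changes none of the conditions above. The number of strata is unrestricted.

\begin{assumption}[Stratified trends]\label{a:strata}
For $k=1,\dots,\tau$ there is an unknown function $v_k$ such that
\[
\E(Y_\tau^*-Y_{k-1}^*\mid\ol W_k,R_{k-1}=1)=v_k(S_k).
\]
\end{assumption}

That is, the current stratum summarizes what the covariate history says about the change still to come. Repeated use of Assumption \ref{a:id} shows that the left side equals $\sum_{t\ge k}(Q^{t,t,k}-Q^{t-1,t,k})$. Assumption \ref{a:strata} therefore holds whenever the ICE regressions are correctly specified as functions of the current stratum.

\begin{assumption}[Overlap]\label{a:overlap}
If $\Pr(S_k=s,R_{k-1}=1,R_k=0)>0$, then $\Pr(S_k=s,R_k=1)\ge p$.
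\end{assumption}

This concerns one visit at a time. The probability of staying on the plan along a particular covariate history may be arbitrarily small.

It remains to fix the scale of the outcome. With $v_{\tau+1}=0$, define
\[
G_k=Y_k+v_{k+1}(S_{k+1}),\qquad 0\le k\le T.
\]
This is the current outcome plus the expected remaining change, so differences of $G_k$ are residual changes.

\begin{assumption}[Unit scale]\label{a:scale}
$|\mu|\le1$, $\var(G_0)\le1$, and $\E\{(G_T-G_k)^2\mid D\}\le1$ on $\{T>k\}$ for every $k$.
\end{assumption}

For example, if potential outcomes lie in $[0,1]$, then $G_k\in[-1,2]$, and Assumption \ref{a:scale} holds after dividing the outcome by $3$.

Let $\mathcal P(\tau,p)$ be the set of laws satisfying Assumptions \ref{a:id}--\ref{a:scale}. Define
\[
\Risk(\tau,p)=\inf_{\widetilde\mu}\sup_{P\in\mathcal P(\tau,p)}\E_P(\widetilde\mu-\mu)^2,
\qquad
V(\tau,p)=\frac{1-(1-\tau p)_+^3}{3p^2},
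\]
where the infimum is over all estimators and $x_+=\max(x,0)$. The quantity $V(\tau,p)$ lies between $\min(\tau,1/p)/(3p)$ and $\min(\tau,1/p)/p$. It equals $1/(3p^2)$ for every $\tau\ge1/p$.

\begin{theorem}\label{t:main}
Let $0<p\le1/2$ and $V=V(\tau,p)$. There are absolute constants $c_1,c_2>0$ such that:
\begin{enumerate}
\item[(a)] $\Risk(\tau,p)\ge c_1\min(1,V/n)$ for all $n$ and $\tau$.
\item[(b)] $\Risk(\tau,p)\le c_2\min(1,V/n)$ if either $\tau p\ge1$ or $np\ge32\log n$.
\item[(c)] Along any sequence of $(n,\tau,p)$ with $p\to0$, $V/n\to0$ and $np/\log n\to\infty$,
\[
\Risk(\tau,p)=\{1+o(1)\}\,\frac{1-(1-\tau p)_+^3}{3np^2}.
\]
\end{enumerate}
The lower bounds in (a) and (c) hold on subfamilies with all of the following properties:
\begin{enumerate}
\item[(i)] $W_k=S_k$ is binary, and the law of $D$ is known;
\item[(ii)] pre-trends are parallel, in that Assumption \ref{a:id}(c) also holds for $t<k$;
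\item[(iii)] each $Q^{j,k,m}$ with $m\le k$ is a function of $S_m$, and $\E(Y_j^2\mid\ol W_k,R_k=1)\le2$ for $j=k-1,k$.
\end{enumerate}
If $\tau\ge2/p$, then (a) holds on such a subfamily with $\Pr(R_k=1\mid\ol W_k,R_{k-1}=1)\ge1/2$ for all $k$.
\end{theorem}

In particular, when $\tau\ge1/p$, uniformly consistent estimation is possible if and only if $np^2\to\infty$, however large $\tau$ is.

The example in Section \ref{sec:example} explains the formula. Suppose that a fraction $p$ of patients progress at each visit and nearly all of them stop at the next. At the $j$th visit from the end, a fraction of about $1-jp$ would have progressed under the plan. Their mean change at that visit must be estimated from about $np$ patients. Different visits use different patients, so the errors do not cancel, and the total variance is about
\[
\sum_{0\le j<\min(\tau,1/p)}\frac{(1-jp)^2}{np}\approx\frac{V(\tau,p)}{n}.
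\]
This sum has the form of the Cram\'er--Rao bound of \citet{Jiang2016}. Each visit uses up a fraction $p$ of the population, so there can be at most about $1/p$ terms. Appendix \ref{app:lower} makes the argument rigorous, adding a time-invariant unit effect that keeps the accumulated change from showing in the outcome levels. The next section shows that no other pattern of covariates, discontinuation or serial dependence is asymptotically harder.

\section{Estimators}\label{sec:est}

\subsection{Running-maximum weights}

Start with $\omega_{i0}=1$. At visit $k$, for each stratum $s$ containing a unit with $R_{ik}=1$, let $\lambda_k(s)$ be the smallest $\lambda\ge1$ that solves
\begin{equation}\label{e:level}
\sum_{i:S_{ik}=s}R_{ik}\max(\omega_{i,k-1},\lambda)=\sum_{i:S_{ik}=s}\omega_{i,k-1}.
\end{equation}
A solution exists because the left side is continuous, unbounded, and at most the right side when $\lambda=1$. In other strata put $\lambda_k(s)=1$. Then set
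\[
\omega_{ik}=R_{ik}\max\{\omega_{i,k-1},\lambda_k(S_{ik})\}=R_{ik}\max_{1\le m\le k}\lambda_m(S_{im}).
\]
Thus the weight of those who discontinue goes to the \emph{lightest} remaining units in their stratum, by the familiar water-filling rule. The estimator $\widehat\mu$ is
\begin{equation}\label{e:est}
\frac1n\sum_{i=1}^n\Big\{Y_{i0}+\sum_{k=1}^\tau\omega_{ik}(Y_{ik}-Y_{i,k-1})\Big\},
\end{equation}
truncated to $[-1,1]$. It fits no treatment or outcome model and does not use $p$.

Passing weight from departing to remaining units goes back to \citet{Efron1967}, and \citet{Malani1995} used disease markers to choose the recipients. Summing estimated changes among those still observed is the linear increments method of \citet{Diggle2007}. Equation \eqref{e:level} is a sequential balance condition of the kind used by \citet{Viviano2021}. What is new here, to our knowledge, is the rule for choosing recipients and its optimality.

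\begin{theorem}\label{t:upper}
Let $n\ge2$ and $0<\delta<1$. Put $q=(1-\delta)(n-1)p/n$ and $\beta=n\exp\{-\delta^2(n-1)p/2\}$. Under Assumptions \ref{a:id}--\ref{a:scale},
\[
\E(\widehat\mu-\mu)^2\le\frac{\{V(\tau,q)^{1/2}+2\}^2}{n}+4\beta.
\]
\end{theorem}

The proof uses two features of the weights. They never decrease while a unit is on the plan, so its outcome changes telescope. They also stay below about $1/p$, because any level $\lambda_k(s)>1$ is shared or exceeded by about $np$ units. Unstabilized inverse probability weights have the first feature but not the second. The weights implicit in ICE have the second but not the first.

\subsection{Where the quadratic cost comes from}

\begin{proposition}\label{p:linear}
Let $n,q,\beta$ be as in Theorem \ref{t:upper}, and let Assumptions \ref{a:id}(b) and \ref{a:overlap} hold.
\begin{enumerate}
\item[(a)] Fix $k\ge1$ and $j\in\{k-1,k\}$. Suppose that $Q^{j,k,m}$ is a function of $S_m$ for each $m\le k$, and that $\E(Y_j^2\mid\ol W_k,R_k=1)\le b^2$. Then $n^{-1}\sum_i\omega_{ik}Y_{ij}$, truncated to $[-b,b]$, estimates $\phi_{j,k}$ with mean squared error at most $b^2/(nq)+4b^2\beta$.
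\item[(b)] If Assumptions \ref{a:id}--\ref{a:scale} hold and $S_1=\dots=S_\tau$, then $\E(\widehat\mu-\mu)^2\le\{1+(1+2/q)^{1/2}\}^2/n+4\beta$.
\end{enumerate}
\end{proposition}

Both bounds are $O\{1/(np)\}$ when $b$ is fixed, $\delta=1/2$ and $np\ge32\log n$. So is the bound in Theorem \ref{t:main}(b) for bounded $\tau$. The quadratic cost thus needs all three ingredients that \citet{Renson2023} brought together: parallel trends, time-varying covariates, and long follow-up.

The comparison with exchangeability can be made within a single model. Take $\tau\ge1/p$ and the laws in $\mathcal P(\tau,p)$ with property (iii). If $p^{-1}\log(1/p)\ll n\ll p^{-2}$, then each $\phi_{j,k}$, including $\phi_{\tau,\tau}$, has a uniformly consistent estimator. The parallel trends g-formula has none.

\subsection{IPTW, ICE and TMLE}

Here ICE means the estimator of \citet{Renson2023} with each regression fitted by stratum means among units still on the plan. IPTW uses the true treatment probabilities. Asymptotic variance refers to $n^{1/2}$ times the error, with the law held fixed.

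\begin{proposition}\label{p:existing}
There are laws with properties (ii) and (iii) for which the following hold.
\begin{enumerate}
\item[(a)] For $p\le1/2$ and $\tau\ge2/p$, at some law in $\mathcal P(\tau,p)$ with all continuation probabilities at least $1/2$, IPTW has asymptotic variance at least $p\,4^{1/p}/16$. So does every estimator with the nonparametric efficient influence function, such as TMLE with all models correct.
\item[(b)] For odd $\tau\ge3$, at some law in $\mathcal P(\tau,1/3)$, ICE is at least as efficient as IPTW for every $\phi_{j,k}$. Yet for $\mu$, ICE has asymptotic variance at least $(\tau-1)^2/(96\tau)$, while IPTW has asymptotic variance $1/4$.
\end{enumerate}
\end{proposition}

For $p=0.05$, the variance in (a) exceeds $3\times10^9$. Theorem \ref{t:upper} gives $\limsup_n n\E(\widehat\mu-\mu)^2<184$ for every $\tau$. Part (b) shows that an efficiency ordering of the component g-formulas need not carry over to their signed sum.

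\section{Extensions}\label{sec:ext}

The order of the risk is the same for binary outcomes. It is also the same for continuous Markov covariates when the law of $D$ is known, with overlap expressed as a density ratio.

\begin{proposition}\label{p:ext}
Replace Assumption \ref{a:scale} by the condition that $0\le Y_k^*\le1$ for all $k$.
\begin{enumerate}
\item[(a)] The inequalities in Theorem \ref{t:main}(a) and (b) remain true with other absolute constants, even if outcomes are required to be binary.
\item[(b)] Keep Assumptions \ref{a:id} and \ref{a:strata}, but let $S_k$ be any random vector. Suppose that the law of $S_{k+1}$ given $\ol W_k$ and $R_k=1$ depends only on $S_k$. Let $P_k^*$ be the law at visit $k$ of the Markov chain with these transitions, started from the law of $S_1$. Replace Assumption \ref{a:overlap} by
\[
\Pr(S_k\in B,R_k=1)\ge p\,P_k^*(B)\quad\text{for all $k$ and all measurable $B$}.
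\]
If the law of $D$ is known, then $\mu$ has an unbiased estimator with variance at most $\min(\tau+1,1/p)/(np)$. For some such law of $D$, the lower bound in (a) applies.
\end{enumerate}
\end{proposition}

All the upper bounds also cover a dynamic regime, since their proofs use the plan only through the indicators $R_k$.

\section{Discussion}\label{sec:disc}

Under stratified trends, the estimators of \citet{Renson2023} can be improved by an unbounded factor, and Theorem \ref{t:main} marks where improvement stops. The remaining cost belongs to the identification strategy. A parallel trends analysis discards outcome levels and must add up changes measured on different groups of units. Time-varying covariates allow about $1/p$ such groups, each of relative size $p$, to stand in one after another for a large part of the population. A study with a small, rapidly changing comparison group may therefore be large enough for an analysis under exchangeability and too small for one under parallel trends.

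The results have limits. They concern worst-case risk, and do not give the semiparametric efficiency bound at each law. The exact constant is for Assumption \ref{a:scale} with $p\to0$; for binary outcomes only the order is established. The estimator $\widehat\mu$ relies on Assumption \ref{a:strata} and is not doubly robust, whereas IPTW and TMLE remain valid without that assumption if the treatment model is correct. Finally, the case of continuous covariates with an unknown treatment mechanism is not settled here.

\begin{appendices}
\numberwithin{equation}{section}

\section{Proof of the upper bounds}\label{app:upper}

\subsection{Auxiliary weights}

As in \citet{Yin2020}, we analyze a modified procedure that agrees with the real one unless a sample count is unusually small. Let $N_{ks}=\sum_iR_{ik}I(S_{ik}=s)$. The \emph{auxiliary weights} follow the rule in Section \ref{sec:est}, except that $\lambda_k(s)=1$ whenever $N_{ks}<nq$. In this appendix and in the proof of Proposition \ref{p:linear}, $\omega_{ik}$ denotes these weights. Any term multiplied by a zero weight is read as zero.

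The weights at visit $k$ depend only on the histories $(\ol W_{ik},\ol R_{ik})$, $i=1,\dots,n$. They satisfy $1=\omega_{i0}\le\dots\le\omega_{iT_i}$ and
\begin{equation}\label{e:balance}
\sum_{i:S_{ik}=s}\omega_{ik}\le\sum_{i:S_{ik}=s}\omega_{i,k-1}.
\end{equation}
Let $\mathcal E$ be the event that every discontinuation in the sample occurs at a pair $(k,s)$ with $N_{ks}\ge nq$. In a stratum without discontinuations, both rules leave the weights unchanged. Hence on $\mathcal E$ the two sets of weights agree, and \eqref{e:balance} is an equality.

Given that unit $i$ discontinues at $(k,s)$, the count $N_{ks}$ is binomial with $n-1$ trials and success probability at least $p$. A union bound over \emph{units} and Chernoff's inequality give
\begin{equation}\label{e:bad}
\Pr(\mathcal E^c)\le n\Pr\{\mathrm{Bin}(n-1,p)<(1-\delta)(n-1)p\}\le\beta.
\end{equation}

\begin{lemma}\label{l:weights}
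For every data set, $\omega_{ik}\le1/q$ and $n^{-1}\sum_i(\omega_{iT_i}-1)^2\le V(\tau,q)$.
\end{lemma}

\begin{proof}
Let $x_k=n^{-1}\sum_i(1-R_{ik})$, and put $x_{\tau+1}=1$. This sequence is nondecreasing. By \eqref{e:balance} the total weight is at most $n$, so the excess weights $e_{ik}=\omega_{ik}-R_{ik}\ge0$ satisfy $\sum_ie_{ik}\le nx_k$.

If $\lambda_k(s)>1$, then at least $nq$ units have weight at least $\lambda_k(s)$. Thus $\lambda_k(s)\le1/q$ and $\lambda_k(s)-1\le x_k/q$. Taking running maxima gives $\omega_{ik}\le1/q$ and $e_{ik}\le x_k/q$.

Exactly $n(x_{k+1}-x_k)$ units have $T_i=k$. Using either their number or their total excess weight,
\[
\frac1n\sum_{i:T_i=k}e_{ik}^2\le\min\Big\{(x_{k+1}-x_k)\frac{x_k^2}{q^2},\ \frac{x_k^2}{q}\Big\}
=\frac{\ell_kx_k^2}{q^2}\le\frac1{q^2}\int_{x_k}^{x_k+\ell_k}x^2\,dx,
\]
where $\ell_k=\min(x_{k+1}-x_k,q)$. Units with $T_i=0$ have no excess weight. The intervals $(x_k,x_k+\ell_k)$, $k=1,\dots,\tau$, are disjoint subsets of $[0,1]$ with total length at most $\tau q$. The sum over $k$ is therefore at most $q^{-2}\int_{(1-\tau q)_+}^1x^2\,dx=V(\tau,q)$.
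\end{proof}

\subsection{Proof of Theorem \ref{t:upper}}

Write $\Delta G_k=G_k-G_{k-1}$. By Assumption \ref{a:strata}, $\E(G_0)=\mu$. By Assumptions \ref{a:id}(a) and \ref{a:strata} and iterated expectation,
\begin{equation}\label{e:zero}
\E(\Delta G_k\mid\ol W_k,R_k=1)=\E(Y_\tau^*-Y_{k-1}^*\mid\ol W_k,R_k=1)-v_k(S_k)=0,
\end{equation}
where the last step sums Assumption \ref{a:id}(c) over $t\ge k$. Put $Z_i=\sum_{k=1}^\tau\omega_{ik}\Delta G_{ik}$. Summation by parts gives
\begin{equation}\label{e:parts}
G_{i0}+Z_i=Y_{i0}+\sum_{k=1}^\tau\omega_{ik}(Y_{ik}-Y_{i,k-1})+\sum_{k=1}^\tau(\omega_{i,k-1}-\omega_{ik})v_k(S_{ik}).
\end{equation}
On $\mathcal E$ the last term sums to zero over $i$, so \eqref{e:est} equals $n^{-1}\sum_i(G_{i0}+Z_i)$. We bound the error of this average on the whole sample space.

First consider one unit. If $T_i=0$, then $Z_i=0$. Otherwise
\[
Z_i=\omega_{i1}(G_{iT_i}-G_{i0})+\sum_{k=2}^{T_i}(\omega_{ik}-\omega_{i,k-1})(G_{iT_i}-G_{i,k-1}).
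\]
The coefficients are nonnegative, sum to $\omega_{iT_i}$, and are functions of $D_1,\dots,D_n$. Condition on these variables. Independence of units, Assumption \ref{a:scale} and Minkowski's inequality give $\E(Z_i^2)\le\E(\omega_{iT_i}^2)$.

Next let $i\ne i'$ and $k\le l$. Condition on all data of units other than $i'$, and on $(\ol W_{i'l},\ol R_{i'l})$. This fixes $\omega_{ik}\Delta G_{ik}$ and $\omega_{i'l}$, so \eqref{e:zero} gives
\[
\E(\omega_{ik}\Delta G_{ik}\,\omega_{i'l}\Delta G_{i'l})=0.
\]
The product is integrable by Lemma \ref{l:weights} and Assumption \ref{a:scale}. For $k>l$, exchange the two units. Hence $\E(Z_iZ_{i'})=0$.

Truncation cannot increase the error, and the error is at most $2$ off $\mathcal E$. By \eqref{e:bad} and the triangle inequality in $L^2$,
\begin{equation}\label{e:master}
\E(\widehat\mu-\mu)^2\le\frac1n\Big[1+\Big\{\E\Big(\frac1n\sum_i\omega_{iT_i}^2\Big)\Big\}^{1/2}\Big]^2+4\beta.
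\end{equation}
Lemma \ref{l:weights} bounds the square root by $1+V(\tau,q)^{1/2}$. \qed

\subsection{Upper bounds in Theorem \ref{t:main}}

Note that $V(\tau,q)\le(p/q)^2V$ and $V\ge1/(3p)$. For (b), the cases $n=1$ and $n<V$ follow because the error is at most $2$. Otherwise take $\delta=1/2$, so that $q\ge p/4$ and $n\beta\le n^2e^{-np/16}$. If $np\ge32\log n$, then $n\beta\le1$. If $\tau p\ge1$, then $n\ge V$ implies $np\ge(n/3)^{1/2}$, and $n\beta$ is bounded by an absolute constant. Theorem \ref{t:upper} now gives (b).

For (c), take $\delta^2=4\log n/\{(n-1)p\}\to0$. Then $n\beta=1$, $q/p\to1$ and $V\to\infty$, so the bound is $\{1+o(1)\}V/n$. \qed

\section{Proof of the lower bounds}\label{app:lower}

\subsection{Construction}

Fix $0<\rho\le1/2$ and an integer $1\le h\le\tau$ such that the numbers
\[
u_k=1-(h-k)(1-\rho)p,\qquad k=1,\dots,h,
\]
satisfy $u_1\ge p$. Then $h(1-\rho)p\le1$, so $u_k\ge k/h$. Hence $\Gamma=\sum_ku_k^2$ satisfies $\Gamma\ge\max(1,h/3)$. We describe a study with $h$ visits after baseline. If $\tau>h$, insert $\tau-h$ visits just after baseline at which no variable changes. All the checks below apply to those visits too.

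\emph{Covariates and adherence.} Draw a progression time $X\in\{1,\dots,h\}$ with $\Pr(X\le k)=u_k$, and put $W_k=S_k=I(X\le k)$. Draw independent coins $C_1\sim\mathrm{Bernoulli}(p/u_1)$ and $C_2,\dots,C_h\sim\mathrm{Bernoulli}(\rho)$, independently of $X$. Let $R_1=C_1$ if $X=1$, and $R_1=1$ otherwise. For $k\ge2$, let $R_k=R_{k-1}C_k$ if $X<k$, and $R_k=1$ otherwise. Take $A_k=R_k$ and $\ol a^*=\ol1$.

Nobody discontinues in stratum $0$. In stratum $1$, induction using $\rho p+(1-\rho)p=p$ gives
\begin{equation}\label{e:mass}
\Pr(W_k=1,R_k=1)=p,\qquad k=1,\dots,h.
\end{equation}
Thus Assumptions \ref{a:id}(b) and \ref{a:overlap} hold.

\emph{Outcomes.} Fix $0\le z_0\le1/6$ and put $\sigma^2=1-9z_0^2$. The family is indexed by $z\in[-z_0,z_0]$. Let $\xi,\eta_0,\dots,\eta_h$ be independent standard normal variables, independent of $X$ and the coins. Define
\begin{gather*}
\theta_k=\frac{zu_k}{\Gamma},\qquad F_k=\sum_{l=1}^k\theta_lW_l,\qquad
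H=-\sum_{l=2}^h\theta_{l-1}W_{l-1}R_{l-1}\frac{C_l-\rho}{1-\rho},\\
\varepsilon_k=\sigma W_k(\eta_0+\eta_k)/\sqrt2,\qquad Y_k^*=\sigma\xi+H+F_k+\varepsilon_k,\qquad Y_k=R_kY_k^*.
\end{gather*}
The term $\sigma\xi+H$ is a time-invariant unit effect, determined by latent variables drawn at baseline. Given $X$, the summands of $H$ are martingale differences. By \eqref{e:mass},
\begin{equation}\label{e:H}
\E(H\mid X)=0,\qquad \E(H^2)=\frac{\rho p}{1-\rho}\sum_{l<h}\theta_l^2\le\frac{2\rho pz^2}{\Gamma}.
\end{equation}
It follows that $\mu=\sum_k\theta_ku_k=z$.

\subsection{Verification of the assumptions}

Assumption \ref{a:id}(a) and property (i) are immediate. Every change $Y_t^*-Y_{t-1}^*$ is a function of $X$ and the $\eta$'s. Given $\ol W_k$, the history $\ol R_k$ is a function of the coins, which are independent of those variables. This proves Assumption \ref{a:id}(c) and property (ii). Since $(W_k)$ is a Markov chain, Assumption \ref{a:strata} holds with $v_k(s)=\sum_{l\ge k}\theta_l\Pr(W_l=1\mid W_k=s)$.

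We have $G_k=\sigma\xi+H+\varepsilon_k+M_k$, where $M_k=\E(F_h\mid\ol W_{k+1})$ for $k<h$ and $M_h=F_h$. Every $M_k$ lies between $0$ and $\sum_l\theta_l$, and $|\sum_l\theta_l|\le h|z|/\Gamma\le3|z|$. Given $D$, the difference $\varepsilon_T-\varepsilon_k$ has mean zero and variance $0$ or $\sigma^2$. Therefore
\[
\E\{(G_T-G_k)^2\mid D\}\le\sigma^2+9z^2\le1,\qquad
\var(G_0)\le\sigma^2+z^2+9z^2/4\le1,
\]
using \eqref{e:H} for the second bound. This is Assumption \ref{a:scale}.

For property (iii), condition on $X$ and $R_k=1$. The terms of $H$ with $l\le k$ add up to $-F_{k-1}$. The remaining terms have mean zero and total variance at most $z^2(1+\rho+\rho^2+\cdots)\le2z^2$. Hence, for $m\le k$,
\[
Q^{k-1,k,m}=0,\qquad Q^{k,k,m}=\theta_k\Pr(W_k=1\mid W_m).
\]
Also $\E(Y_j^2\mid\ol W_k,R_k=1)\le2\sigma^2+3z^2\le2$ for $j=k-1,k$.

\subsection{Fisher information}

The law of $D$ does not involve $z$. The variable $H$ is a function of $D$ and $z$, because $C_l=R_l$ whenever $W_{l-1}R_{l-1}=1$. Given $D$, the observed outcomes are equivalent to two independent Gaussian blocks. One is $Y_0\sim N(H,\sigma^2)$. The other is $(Y_k-Y_0:X\le k\le T)$, of length $J=(T-X+1)_+$. It has means $F_k$ and covariance $\sigma^2(\mathbf I+\mathbf 1\mathbf 1^\top)/2$. All means are linear in $z$.

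By \eqref{e:H}, the first block contributes at most $2\rho p/(\sigma^2\Gamma)$ to the information about $z$. By \eqref{e:mass}, $\Pr(X=k,J=j)\le p\rho^{j-1}$ for $j\ge1$. On $\{J=1\}$, the second block thus contributes at most
\[
\sum_k p\,\frac{u_k^2}{\sigma^2\Gamma^2}=\frac{p}{\sigma^2\Gamma}.
\]
On $\{J=j\}$ with $j\ge2$, each mean has derivative at most $j/\Gamma$, and the covariance has eigenvalues at least $\sigma^2/2$. The contribution is at most $hp\rho^{j-1}\cdot2j^3/(\sigma^2\Gamma^2)$. Since $h\le3\Gamma$, the information per unit is at most
\[
\mathcal I=\frac{\kappa(\rho)p}{\sigma^2\Gamma},\qquad \kappa(\rho)=1+2\rho+6\sum_{j\ge2}j^3\rho^{j-1}.
\]
Here $\kappa(1/2)<\infty$, and $\kappa(\rho)\to1$ as $\rho\to0$.

\subsection{Conclusion}

Let $z_0>0$. We use the van Trees inequality \citep{Gill1995} with prior density $z_0^{-1}\cos^2\{\pi z/(2z_0)\}$. For a smooth family with information at most $\mathcal I$ per unit, it states that every estimator $\widetilde z$ satisfies
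\begin{equation}\label{e:vt}
\sup_{|z|\le z_0}\E_z(\widetilde z-z)^2\ge(n\mathcal I+\pi^2/z_0^2)^{-1}.
\end{equation}

Take $h=\min(\tau,\lfloor1/p\rfloor)$, for which $u_1\ge p$. Compare a Riemann sum with its integral, keeping the surplus from the first term:
\[
p\Gamma\ge p\sum_{j=0}^{h-1}(1-jp)^2\ge\int_{1-hp}^1x^2\,dx+p^2-\frac{p^3}3\ge\int_{(1-\tau p)_+}^1x^2\,dx=p^2V.
\]
The last inequality is clear if $h=\tau$. Otherwise $1-hp<p$, and the omitted integral is at most $p^3/3$. Thus $\Gamma/p\ge V$. Letting $\rho\to0$ in \eqref{e:vt} yields
\[
\Risk(\tau,p)\ge\Big\{\frac{n}{(1-9z_0^2)V}+\frac{\pi^2}{z_0^2}\Big\}^{-1}.
\]
The choice $z_0=1/6$ proves (a). The choice $z_0=(V/n)^{1/4}$, allowed eventually along the sequence, proves the lower bound in (c).

Finally, if $\tau\ge2/p$, take $\rho=1/2$ and $h=\lfloor2/p\rfloor-1$. Then $p\le u_1\le3p/2$, so every continuation probability is at least $1/2$. Also $h\ge2/p-2\ge1/p$, so $\Gamma/p\ge1/(3p^2)=V$. Now \eqref{e:vt} with $z_0=1/6$ proves the last claim of Theorem \ref{t:main}. \qed

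\section{Proofs of Propositions \ref{p:linear}--\ref{p:ext}}

\begin{proof}[Proof of Proposition \ref{p:linear}]
(a) Write $Q_m=Q^{j,k,m}$ for $1\le m\le k+1$, and $Q_0=\phi_{j,k}$. Then $|Q_m|\le b$ for $m\le k$. On $\mathcal E$, equality in \eqref{e:balance} gives
\[
\sum_i\omega_{ik}Y_{ij}-n\phi_{j,k}=\sum_i\sum_{m=0}^k\omega_{im}(Q_{i,m+1}-Q_{im}).
\]
Terms from different units are orthogonal, as in Appendix \ref{app:upper}. Terms from the same unit are now orthogonal too: for $m<l\le k$, the difference $Q_{m+1}-Q_m$ is a function of $\ol W_l$. By Lemma \ref{l:weights}, the second moment of the right side is at most
\[
\frac1q\E\sum_i\sum_{m=0}^k\omega_{im}(Q_{i,m+1}^2-Q_{im}^2)
\le\frac1q\E\sum_i\Big\{\omega_{ik}Y_{ij}^2+\sum_{m=1}^k(\omega_{i,m-1}-\omega_{im})Q_{im}^2\Big\}.
\]
Since $Q_m$ is constant within strata, \eqref{e:balance} allows each $Q_{im}^2$ to be replaced by $b^2$. Also $\E(\omega_{ik}Y_{ij}^2)\le b^2\E(\omega_{ik})$. The sum then telescopes to $nb^2/q$. Divide by $n^2$ and use \eqref{e:bad}.

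(b) Suppose stratum $s$ has $n_s$ units at baseline. Those on the plan at visit $k$ share one auxiliary weight. It is at most $n_s/N_{ks}$ and at most $\max\{1,n_s/(nq)\}$. Rank the units of the stratum by decreasing $T_i$. The unit of rank $r$ then has $\omega_{iT_i}\le\max\{1,n_s/\max(r,nq)\}$. Comparison with an integral gives $\sum_{r\ge1}\max(r,nq)^{-2}\le2/(nq)$. Hence $\sum_i\omega_{iT_i}^2\le n+2\sum_sn_s^2/(nq)\le n(1+2/q)$. Apply \eqref{e:master}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:existing}]
Let $g_k=\prod_{m=1}^k\Pr(R_m=1\mid\ol W_m,R_{m-1}=1)$. In both examples, outcomes have mean zero given $D$, so all regressions and all $\phi_{j,k}$ vanish. IPTW, with or without normalization of the weights, then has influence function
\begin{equation}\label{e:if}
Y_0+\sum_{k=1}^\tau\frac{R_k}{g_k}(Y_k-Y_{k-1}).
\end{equation}
By Theorem 1 of \citet{Illenberger2024}, the nonparametric efficient influence function for $\mu$ is the signed sum of $Y_0-\E(Y_0)$ and the functions
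$Q^{j,k,1}-\phi_{j,k}+\sum_{m=1}^k(R_m/g_m)(Q^{j,k,m+1}-Q^{j,k,m})$.
This also reduces to \eqref{e:if}.

(a) Use Appendix \ref{app:lower} with $\rho=1/2$, $h=\lfloor2/p\rfloor-1$ and $z=z_0=0$. Given $D$, \eqref{e:if} is a linear combination of independent standard normal variables, in which $\eta_h$ has coefficient $R_h/(\sqrt2g_h)$. The event $\{X=1,R_h=1\}$ has probability $p2^{1-h}$, and $1/g_h\ge2^{h-1}$ on it. The variance is therefore at least $p2^{h-2}\ge p\,4^{1/p}/16$.

(b) Let $W_0=0$, and let $W_k=S_k$ be binary for $k\ge1$, with $\Pr(S_1=1)=2/3$. Units with $S_1=1$ discontinue at visit $1$ with probability $1/2$. There is no other discontinuation. Independently, each unit is a \emph{switcher} with probability $\alpha=1/(4\tau)$. For $k\ge2$, switchers have $S_k=1-S_{k-1}$ and other units have $S_k=S_1$. With an independent fair sign $\zeta$, put $Y_k=Y_k^*=\zeta(S_k-1/2)$ for $k\ge1$, and $Y_0=Y_0^*=Y_1^*$. Then $\Pr(S_k=s,R_k=1)=1/3$ for $s=0,1$, and $G_k=Y_k$. The law belongs to $\mathcal P(\tau,1/3)$ and has properties (ii) and (iii).

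Because $\tau$ is odd, $Y_\tau=Y_0$. Since $R_k/g_k=R_1/g_1$ for all $k\ge1$, \eqref{e:if} equals $Y_0$ and has variance $1/4$.

Unrolling the stratum means shows that ICE estimates $\phi_{j,k}$ by $n^{-1}\sum_iR_{ik}\widehat w_k(S_{ik})Y_{ij}$, where $\widehat w_0=1$ and
\[
\widehat w_k(s)=\frac1{N_{ks}}\sum_{i:S_{ik}=s}R_{i,k-1}\widehat w_{k-1}(S_{i,k-1}).
\]
These weights converge in probability to $w_1(s)=1+s$ and, for $k\ge2$, to $w_k(s)=(1-\alpha)w_{k-1}(s)+\alpha w_{k-1}(1-s)$. Thus
\[
w_k(s)=3/2+(s-1/2)\gamma^{k-1},\qquad\gamma=1-1/(2\tau).
\]
Each average $n^{-1}\sum_iR_{ik}I(S_{ik}=s)Y_{ij}$ is $O_p(n^{-1/2})$, so the influence function for $\phi_{j,k}$ is $R_kw_k(S_k)Y_j$. Its variance is $(9+\gamma^{2k-2})/24$. This is at most $5/12$, the variance for IPTW.

For a switcher who stays on the plan, $Y_k-Y_{k-1}=2\zeta(S_k-1/2)$ when $k\ge2$. The ICE influence function for $\mu$ then equals
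\[
Y_0+\sum_{k=2}^\tau w_k(S_k)(Y_k-Y_{k-1})=\zeta\Big(S_1-\frac12+\frac12\sum_{k=2}^\tau\gamma^{k-1}\Big).
\]
Such units have probability $1/(6\tau)$, and $S_1-1/2$ has mean zero among them. Since $\gamma^{k-1}\ge1/2$, the variance is at least $\{(\tau-1)/4\}^2/(6\tau)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:ext}]
(a) For the upper bound, divide the outcome by $3$. For the lower bound, keep $X$, the coins and $F_k$ from Appendix \ref{app:lower}, with $\rho=1/2$, $h=\min(\tau,\lfloor1/p\rfloor)$ and $|z|\le1/12$. Then $|F_k|\le1/4$. Given $X$, generate outcomes independently of the coins. All $Y_k^*$ with $k<X$ equal a single $\mathrm{Bernoulli}(1/2)$ draw, and those with $k\ge X$ are further independent $\mathrm{Bernoulli}(1/2+F_k)$ draws. Put $Y_k=R_kY_k^*$.

Assumptions \ref{a:id}--\ref{a:overlap} hold as before, and $\mu=1/2+z$. Each Bernoulli variance is at least $3/16$, so the information is at most $(16/3)hp\,\Gamma^{-2}\sum_{j\ge1}j^32^{1-j}$. This is at most an absolute constant times $p/\Gamma\le1/V$. Apply \eqref{e:vt}.

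(b) We construct population weights with $\omega_0=1$ and $\omega_k=R_k\max\{\omega_{k-1},\lambda_k(S_k)\}\le1/p$ such that, for bounded measurable $f$,
\begin{equation}\label{e:pop}
\E\{\omega_{k-1}f(S_k)\}=\int f\,dP_k^*=\E\{\omega_kf(S_k)\}.
\end{equation}
The first equality holds by definition for $k=1$. For $k>1$ it follows from the second equality at $k-1$ and the Markov condition.

Let $r_k\le1/p$ be the density of $P_k^*$ with respect to $\Pr(S_k\in\cdot\,,R_k=1)$. The first equality implies $\E(\omega_{k-1}\mid S_k=s,R_k=1)\le r_k(s)$ for almost every $s$. The continuous nondecreasing function
\[
\lambda\mapsto\E\{\max(\omega_{k-1},\lambda)\mid S_k=s,R_k=1\}
\]
is thus at most $r_k(s)$ at $\lambda=1$, and equals $1/p$ at $\lambda=1/p$. Let $\lambda_k(s)$ be the smallest point of $[1,1/p]$ at which it equals $r_k(s)$. This choice is measurable, depends only on the law of $D$, and gives the second equality in \eqref{e:pop}.

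Use these weights in \eqref{e:est}, without truncation. The summands are independent, and have mean $\mu$ by \eqref{e:zero}, \eqref{e:parts} and \eqref{e:pop}. Each summand equals $Y_T+\sum_{k=1}^T(\omega_k-\omega_{k-1})(Y_T-Y_{k-1})$, so its absolute value is at most $\omega_T$. Now $\omega_T\le1/p$ and $\E(\omega_T)\le\sum_{k=0}^\tau\E(\omega_k)=\tau+1$, which gives the variance bound. The family in (a) has a known law of $D$ and satisfies the Markov and density conditions, which gives the last claim.
\end{proof}

\end{appendices}

\end{document}
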